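# A short proof of Sart's oracle inequality for density estimation under local differential privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the Hellinger oracle inequality that Sart established for his piecewise constant estimator of a density on $[0,1]$ from Laplace-privatised data. The estimator, the assumptions and the terms of the bound are unchanged, and the constants are explicit. The only probabilistic ingredients are two Chernoff bounds, both proved here. The rest of the argument is deterministic. It rests on bounding the effect of the privacy noise directly by the random penalty.

## 1. Introduction

Let $X_1,\dots,X_n$ be independent copies of a random variable $X$ with unknown density $f$ on $[0,1]$. Under local differential privacy, each $X_i$ is randomised before it is released, and $f$ has to be recovered from the resulting variables $Y_1,\dots,Y_n$. We measure the error with the Hellinger distance $h$, defined for non-negative integrable functions by
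$$h^2(f_1,f_2)=\frac12\int_0^1\big(\sqrt{f_1}-\sqrt{f_2}\big)^2 .$$

Minimax rates for this problem under $L^q$ losses can be found in [DJW18, BDKS20], and recent results in total variation in [AAS26]. The Hellinger loss was treated by Sart [Sar23]. He selects a histogram among those built on dyadic partitions, using a Lepski-type rule that descends from [Sar14, Sar21]. His main theorem bounds the risk by the best trade-off between an approximation term and an estimation term. It makes no assumption on the density, and it loses no logarithmic factor when the privacy constraint is removed.

The only proof of this theorem that we know is the original one, which goes through nine lemmas and a proposition. It relies on a deviation inequality and an approximation lemma from [BB09], on a Vapnik–Chervonenkis inequality for relative deviations [BBL04], and on Bernstein's inequality.

We prove the same theorem from four short lemmas and use none of these results. Two observations make this possible. First, the Hellinger error caused by the privacy noise can be normalised by the *observed* mass of an interval, which is the quantity that appears in the penalty. The penalty therefore need not be shown to be uniformly equivalent to its deterministic counterpart. Second, the local suprema in the selection criterion combine into one maximum over partitions, so a single random variable controls all the sampling errors.

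Throughout, $|I|$ is the length of an interval $I$, $|m|$ is the number of elements of a finite set $m$, and $x_+=\max\{x,0\}$. Section 2 recalls the procedure, states the theorem and compares the two proofs. Section 3 contains the proofs.

## 2. Privacy mechanism and estimation procedure

The definitions below are those of [Sar23]. Numbered results of that paper are quoted from its preprint version. We assume that $n\ge3$ and $\alpha\in(0,\infty]$.

### 2.1. Privacy mechanism

A dyadic interval is a set $[k2^{-j},(k+1)2^{-j})$ with integers $j\ge 0$ and $0\le k<2^j$, closed on the right when its endpoint is $1$. Let $\mathcal I_n$ be the set of those with $j\le n$. Put $\delta=1/\log\log n$ and, for $I\in\mathcal I_n$,
$$c_I=\frac{2(1+1/\delta)\,\big(1+\log_2(1/|I|)\big)^{1+\delta}}{\alpha},$$
with $c_I=0$ when $\alpha=\infty$. The released data are
$$Y_i(I)=\mathbf 1_I(X_i)+c_IW_i(I),\qquad 1\le i\le n,\quad I\in\mathcal I_n .$$
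The $W_i(I)$ have density $e^{-|x|}/2$ and are independent of each other and of the $X_i$. This mechanism is $\alpha$-locally differentially private [Sar23, Proposition 1], a fact that plays no role in the risk bound.

### 2.2. Collection of partitions

For $\ell\le n$, let $\mathcal M_\ell$ be the set of partitions of $[0,1]$ into dyadic intervals of length at least $2^{-\ell}$. These are the partitions produced by at most $\ell$ rounds of the splitting algorithm of [DY90].

For $m,m'\in\mathcal M_\ell$, we write $m\vee m'$ for their common refinement. For $J\in m$, we write $m'\vee J$ for the set of non-empty intersections $I\cap J$ with $I\in m'$. Two dyadic intervals are either nested or disjoint, so
$$m\vee m'\subset m\cup m'\qquad\text{and}\qquad m\vee m'\in\mathcal M_\ell. \tag{1}$$
We denote by $F_m$ the set of non-negative functions that are constant on each $I\in m$, and put $h(f,F_m)=\inf_{g\in F_m}h(f,g)$.

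### 2.3. Estimation procedure

The histogram associated with $m\in\mathcal M_\ell$ is
$$\hat f_m=\sum_{I\in m}\frac{P_n(I)_+}{|I|}\mathbf 1_I,\qquad\text{where}\quad P_n(I)=\frac1n\sum_{i=1}^nY_i(I).$$
Fix a threshold $\tau\ge0$. Sart takes $\tau=(\log n)/n$, but the value is irrelevant to our proof. For $I\in\mathcal I_n$ and $x\in\mathbb R$, set
$$\rho_I=c_I\sqrt{\frac{\log(n/|I|)}{n}},\qquad
\varphi_I(x)=\begin{cases}\rho_I^2/\max\{x,\rho_I\}&\text{if }\rho_I>\tau,\\ \rho_I&\text{if }\rho_I\le\tau.\end{cases}$$
For a family $m$ of disjoint intervals of $\mathcal I_n$, the penalty and its deterministic counterpart are
$$\operatorname{pen}(m)=\sum_{I\in m}\varphi_I\big(P_n(I)\big)+\frac{|m|}n,\qquad
\upsilon_m=\sum_{I\in m}\varphi_I\big(\mathbb P(X\in I)\big)+\frac{|m|}n .$$
Given $\kappa>0$, define for $m\in\mathcal M_\ell$
$$\gamma(m)=\sum_{J\in m}\ \sup_{m'\in\mathcal M_\ell}\Big\{h^2\big(\hat f_m\mathbf 1_J,\hat f_{m\vee m'}\mathbf 1_J\big)-\kappa\operatorname{pen}(m'\vee J)\Big\}.$$
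Let $\hat m$ be any minimiser over $\mathcal M_\ell$ of $\Gamma(m)=\gamma(m)+\frac32\kappa\operatorname{pen}(m)$. The estimator is
$$\hat f=\frac{\hat f_{\hat m}}{\max\{1,\int\hat f_{\hat m}\}} .$$

### 2.4. A non-asymptotic risk bound

**Theorem 1.** *Let $n\ge3$, $\alpha\in(0,\infty]$, $\ell\in\{1,\dots,n\}$, $\tau\ge0$ and $\kappa\ge48$. For every density $f$ on $[0,1]$, the estimator $\hat f$ satisfies*
$$\mathbb E\big[h^2(f,\hat f)\big]\le 611\inf_{m\in\mathcal M_\ell}\big\{h^2(f,F_m)+\kappa\,\upsilon_m\big\}.$$

For $\tau=(\log n)/n$, this is Theorem 2 of [Sar23] with $\kappa_0=48$ and $C=611$. The original proof takes $\kappa_0=276\,864$. We have not tried to optimise the constants.

Several ingredients of our proof are known in substance. Lemma 1 is essentially Lemma 3 of [Sar23], and the fact that the final normalisation does not increase the loss is his Lemma 9. Lemma 2 is a version of his Lemma 1, which he derives from Theorem 8 of [BB09] and a count of binary trees. We prove it directly, by applying the square-root Chernoff bound of Okamoto [Oka59] to all cells at once and summing with a Kraft-type inequality. For one fixed partition, a sharper exponential moment bound follows from [Agr20]. Comparing two estimators through a third, here the histogram on the common refinement, is the usual device in Lepski-type methods [BB09, GL11], and Sart uses it too.

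The main savings come from Lemmas 3 and 4. Lemma 3 replaces the calculus inequality of [Sar23, Lemma 4], the Vapnik–Chervonenkis bound, and the two-sided comparison of $\operatorname{pen}$ with $\upsilon$. That comparison is the step where the value $(\log n)/n$ of the threshold was used. Lemma 4 removes the need for a separate exceptional event and a separate tail integration on each interval $J\in m$. We obtain a pathwise inequality, (8) below, and take expectations only once.

## 3. Proofs

For $I\in\mathcal I_n$, write
$$p_I=\mathbb P(X\in I),\qquad q_I=\frac1n\sum_{i=1}^n\mathbf 1_I(X_i),\qquad d_I=\big(\sqrt{q_I}-\sqrt{p_I}\big)^2 .$$
The privacy noise and the sampling error enter the proof only through the event $\Omega$ and the random variable $Z$ defined by
$$\Omega=\big\{|P_n(I)-q_I|\le4\rho_I\ \text{ for all }I\in\mathcal I_n\big\},\qquad
Z=\max_{m\in\mathcal M_\ell}\Big(n\sum_{I\in m}d_I-8|m|\Big)_+ .$$

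### 3.1. Two probability bounds

**Lemma 1.** *We have $\mathbb P(\Omega^c)\le4/n^2$.*

*Proof.* Fix $I\in\mathcal I_n$, and put $L=\log(n/|I|)$ and $\lambda=\frac23\sqrt{L/n}$. Since $L\le\log n+n\log2\le 9n/8$, we have $\lambda^2\le1/2$. Hence $\mathbb E\,e^{\pm\lambda W_i(I)}=(1-\lambda^2)^{-1}\le e^{3\lambda^2/2}$, and Markov's inequality gives
$$\mathbb P\big(|P_n(I)-q_I|>4\rho_I\big)\le\mathbb P\Big(\Big|\sum_{i=1}^nW_i(I)\Big|>4\sqrt{nL}\Big)\le2e^{3n\lambda^2/2-4\lambda\sqrt{nL}}=2e^{-2L}=\frac{2|I|^2}{n^2}.$$
We conclude by summing over $I$, as $\sum_{I\in\mathcal I_n}|I|^2\le2$. ∎

**Lemma 2.** *We have $\mathbb E[Z]\le1$.*

*Proof.* We first show that, for each $m\in\mathcal M_\ell$,
$$\mathbb E\exp\Big(\frac n2\sum_{I\in m}d_I\Big)\le9^{|m|}. \tag{2}$$
Intervals with $p_I=0$ have $d_I=0$ almost surely. We discard them while proving (2), and let $I$ range over the remaining intervals of $m$.

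Let $a=(a_I)$ be a deterministic non-negative vector, and let $E_a$ be the event that $a_I$ lies between $p_I$ and $q_I$, endpoints included, for every $I$. On $E_a$ we have $(a_I/p_I)^{nq_I}\ge(a_I/p_I)^{na_I}$, with the convention $0^0=1$. By independence of the $X_i$, and since $\sum_Ip_I=1$,
$$\mathbb E\prod_I(a_I/p_I)^{nq_I}=\Big(\sum_Ia_I\Big)^n\le\exp\Big(n\sum_I(a_I-p_I)\Big).$$
Markov's inequality and the bound $\log x\ge2(1-x^{-1/2})$ now give
$$\mathbb P(E_a)\le\exp\Big(-n\sum_I\Big[a_I\log\frac{a_I}{p_I}-a_I+p_I\Big]\Big)\le\exp\Big(-n\sum_I\big(\sqrt{a_I}-\sqrt{p_I}\big)^2\Big).$$

Let $(k_I)$ be non-negative integers. If $\lfloor nd_I\rfloor=k_I$ for all $I$, then by continuity $E_a$ occurs for some $a$ satisfying $n(\sqrt{a_I}-\sqrt{p_I})^2=k_I$ for all $I$. Each of these equations has at most two solutions, so
$$\mathbb P\big(\lfloor nd_I\rfloor=k_I\text{ for all }I\big)\le\prod_I2e^{-k_I}.$$
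Summing over $(k_I)$ proves (2), because $\sum_{k\ge0}2e^{-k}e^{(k+1)/2}=2\sqrt e/(1-e^{-1/2})<9$.

Next, put $s_\ell=\sum_{m\in\mathcal M_\ell}4^{-|m|}$. A partition other than $\{[0,1]\}$ consists of one partition of each half of $[0,1]$. Thus $s_0=1/4$ and $s_\ell=1/4+s_{\ell-1}^2$, and $s_\ell\le1/2$ by induction. By (2) and $9e^{-4}\le1/4$, we have for all $\xi\ge0$
$$\mathbb P(Z>\xi)\le\sum_{m\in\mathcal M_\ell}9^{|m|}e^{-4|m|-\xi/2}\le\tfrac12e^{-\xi/2}.$$
Integrating in $\xi$ ends the proof. ∎

### 3.2. Two deterministic inequalities

**Lemma 3.** *On $\Omega$, every $I\in\mathcal I_n$ satisfies*
$$\Big(\sqrt{P_n(I)_+}-\sqrt{q_I}\Big)^2\le16\,\varphi_I\big(P_n(I)\big), \tag{3}$$
$$\varphi_I\big(P_n(I)\big)\le10\,\varphi_I(p_I)+2d_I. \tag{4}$$

*Proof.* We drop the index $I$ and put $x=P_n(I)_+$. Then $|x-q|\le4\rho$ and $\varphi(P_n(I))=\varphi(x)$.

The quantity $(\sqrt x-\sqrt q)^2$ is at most $|x-q|\le4\rho$. When $x>0$, it is also at most $(x-q)^2/x\le16\rho^2/x$. Since $\varphi(x)$ equals either $\rho$ or $\rho^2/x$, this proves (3).

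Inequality (4) is trivial if $\rho\le\tau$. Otherwise, put $u=\max\{x,\rho\}$ and $v=\max\{p,\rho\}$. We have $q\le5u$ and $p\le2q+2d$, hence $v\le10u+2d$. Multiplying by $\rho^2/(uv)$, which is at most $1$, gives $\rho^2/u\le10\rho^2/v+2d$. ∎

**Lemma 4.** *For every $m\in\mathcal M_\ell$,*
$$\gamma(m)=\max\big\{h^2(\hat f_m,\hat f_t)-\kappa\operatorname{pen}(t)\ :\ t\in\mathcal M_\ell,\ t\text{ refines }m\big\}, \tag{5}$$
$$h^2(\hat f_m,\hat f_{\hat m})\le4\,\Gamma(m). \tag{6}$$

*Proof.* In the definition of $\gamma(m)$, the term indexed by $J$ depends on $m'$ only through the partition $m'\vee J$ of $J$. Choosing one such partition for each $J\in m$ is the same as choosing a refinement $t\in\mathcal M_\ell$ of $m$. Both $h^2$ and $\operatorname{pen}$ are additive over the intervals $J$, which gives (5).

Taking $t=m$ in (5) shows that $\gamma(m)\ge-\kappa\operatorname{pen}(m)$. Equivalently, $\gamma+2\kappa\operatorname{pen}\le2\Gamma$ on $\mathcal M_\ell$.

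Now take $t=m\vee\hat m$. By (1), $\operatorname{pen}(t)\le\operatorname{pen}(m)+\operatorname{pen}(\hat m)$, and at each point $\hat f_t$ coincides with $\hat f_m$ or with $\hat f_{\hat m}$. Applying (5) to $m$ and to $\hat m$, we get
$$\begin{aligned}
h^2(\hat f_m,\hat f_{\hat m})&=h^2(\hat f_m,\hat f_t)+h^2(\hat f_{\hat m},\hat f_t)\\
&\le\gamma(m)+\gamma(\hat m)+2\kappa\operatorname{pen}(t)\le2\Gamma(m)+2\Gamma(\hat m)\le4\Gamma(m).\qquad∎
\end{aligned}$$

### 3.3. Proof of Theorem 1

Fix $m\in\mathcal M_\ell$ and $g\in F_m$, and put $A=6h^2(f,g)+3Z/n$. We first argue on $\Omega$.

Let $t\in\mathcal M_\ell$ refine $m$, and write $G_I=\int_Ig$. The triangle inequality in $L^2(I)$ gives $(\sqrt{G_I}-\sqrt{p_I})^2\le\int_I(\sqrt g-\sqrt f)^2$. Both $g$ and $\hat f_t$ are constant on each $I\in t$. Using (3), the definition of $Z$ and $\kappa\ge48$, we therefore obtain
$$\begin{aligned}
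2h^2(g,\hat f_t)&=\sum_{I\in t}\Big(\sqrt{G_I}-\sqrt{P_n(I)_+}\Big)^2\\
&\le3\sum_{I\in t}\Big[\big(\sqrt{G_I}-\sqrt{p_I}\big)^2+d_I+16\,\varphi_I\big(P_n(I)\big)\Big]\le A+\kappa\operatorname{pen}(t).
\end{aligned}\tag{7}$$
Applying (7) to $m$ and to $t$ gives
$$h^2(\hat f_m,\hat f_t)\le 2h^2(g,\hat f_m)+2h^2(g,\hat f_t)\le2A+\kappa\operatorname{pen}(m)+\kappa\operatorname{pen}(t).$$
Hence $\gamma(m)\le2A+\kappa\operatorname{pen}(m)$ by (5), and $h^2(\hat f_m,\hat f_{\hat m})\le8A+10\kappa\operatorname{pen}(m)$ by (6). Using (7) once more with $t=m$,
$$h^2(f,\hat f_{\hat m})\le3\Big[h^2(f,g)+h^2(g,\hat f_m)+h^2(\hat f_m,\hat f_{\hat m})\Big]\le26A+32\kappa\operatorname{pen}(m).$$
Summing (4) over $I\in m$ gives $\operatorname{pen}(m)\le17\upsilon_m+2Z/n$. Since $78\le2\kappa$, we conclude that on $\Omega$
$$h^2(f,\hat f_{\hat m})\le156\,h^2(f,g)+544\,\kappa\upsilon_m+66\,\kappa Z/n. \tag{8}$$

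The function $\sqrt{\hat f}$ is the projection of $\sqrt{\hat f_{\hat m}}$ onto the closed unit ball of $L^2([0,1])$. This ball is convex and contains $\sqrt f$, so $h(f,\hat f)\le h(f,\hat f_{\hat m})$. Outside $\Omega$, we use $h^2(f,\hat f)\le\frac12\int(f+\hat f)\le1$. Inequality (8) and Lemmas 1 and 2 then give
$$\mathbb E\big[h^2(f,\hat f)\big]\le156\,h^2(f,g)+544\,\kappa\upsilon_m+\frac{66\kappa}n+\frac4{n^2}\le156\,h^2(f,g)+611\,\kappa\upsilon_m,$$
because $\upsilon_m\ge1/n$. Taking the infimum over $g\in F_m$ and $m\in\mathcal M_\ell$ proves the theorem. ∎

## References

[AAS26] M. Afzali, H. Ashtiani and S. Sabato. Efficient agnostic learning of univariate densities under local differential privacy. arXiv:2610.21033, 2026.

[Agr20] R. Agrawal. Finite-sample concentration of the multinomial in relative entropy. *IEEE Trans. Inform. Theory* 66, 6297–6302, 2020.

[BB09] Y. Baraud and L. Birgé. Estimating the intensity of a random measure by histogram type estimators. *Probab. Theory Related Fields* 143, 239–284, 2009.

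[BBL04] O. Bousquet, S. Boucheron and G. Lugosi. Introduction to statistical learning theory. In *Advanced Lectures on Machine Learning*, 169–207. Springer, 2004.

[BDKS20] C. Butucea, A. Dubois, M. Kroll and A. Saumard. Local differential privacy: elbow effect in optimal density estimation and adaptation over Besov ellipsoids. *Bernoulli* 26, 1727–1764, 2020.

[DJW18] J. C. Duchi, M. I. Jordan and M. J. Wainwright. Minimax optimal procedures for locally private estimation. *J. Amer. Statist. Assoc.* 113, 182–201, 2018.

[DY90] R. A. DeVore and X. M. Yu. Degree of adaptive approximation. *Math. Comp.* 55, 625–635, 1990.

[GL11] A. Goldenshluger and O. Lepski. Bandwidth selection in kernel density estimation: oracle inequalities and adaptive minimax optimality. *Ann. Statist.* 39, 1608–1632, 2011.

[Oka59] M. Okamoto. Some inequalities relating to the partial sum of binomial probabilities. *Ann. Inst. Statist. Math.* 10, 29–35, 1959.

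[Sar14] M. Sart. Estimation of the transition density of a Markov chain. *Ann. Inst. Henri Poincaré Probab. Stat.* 50, 1028–1068, 2014.

[Sar21] M. Sart. Minimax bounds for Besov classes in density estimation. *Electron. J. Stat.* 15, 3184–3216, 2021.

[Sar23] M. Sart. Density estimation under local differential privacy and Hellinger loss. *Bernoulli* 29, 2318–2341, 2023.
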